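\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\tr}{tr}

\title{The three learning rate phases of a wide linear network:\\
a proof by reduction to one sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lewkowycz, Bahri, Dyer, Sohl-Dickstein and Gur-Ari found that gradient descent on a wide
linear network with one hidden layer has a lazy, a catapult and a divergent phase. We give an
elementary, self-contained proof of this phase diagram for arbitrary inputs and labels. Above
the critical learning rate, the training trajectory converges at large width to an exact orbit
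of the one-sample model, and a single product formula decides the fate of that orbit. Each
conclusion then follows from the orbit entering an open set, so the eigenvectors of the kernel
never have to be tracked. The loss spike occurs after order $\log n$ steps for every dataset,
where $n$ is the width. We prove that convergence also takes order $\log n$ steps only under a
spectral condition that rules out a second catapult.
\end{abstract}

\section{Introduction}

A neural network can often be trained at a learning rate that makes its own linearization
diverge. \citet{lewkowycz} explained this with a solvable model, a linear network with one
hidden layer of width $n$. Let $\eta$ be the learning rate and $\lambda_0$ the initial top
eigenvalue of the neural tangent kernel. For $2/\lambda_0<\eta<4/\lambda_0$ the loss climbs to
order $n$, the curvature falls, and training ends at a flatter minimum. They named this the
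catapult effect.

This paper derives their phase diagram for general data from the case of one sample. We begin
with what is known about the two settings.

\subsection{The one-sample model is well understood}

With one sample and zero label, the output and the kernel obey a closed recursion in which the
kernel is monotone \citep{lewkowycz}. \citet{kalra} study the fixed points of this recursion.
\citet{zhu} prove that a catapult occurs in quadratic approximations of ReLU networks with one
sample or one-dimensional inputs, and \citet{gess} treat stochastic gradients with
one-dimensional inputs and zero labels.

A nonzero label destroys the monotonicity, and the proofs become longer. \citet{wang} use a
detailed partition of the state space. \citet{liang} find the exact convergence region, and
\citet{moon} recovers it from a nested family of ellipses and an analysis of the limiting
dynamics. These results are not restricted to wide Gaussian initializations, and in that
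respect they are stronger than ours. For the network considered here, they apply when the
inputs span a line.

\subsection{Existing arguments do not cover general data}

For general data, \citet{lewkowycz} project onto the top eigenvector of the kernel and reason
with approximate update equations. The approximation is not controlled once the kernel has
changed by order one, and other eigenvalues above $2/\eta$ are not treated. \citet{meltzer}
obtain rigorous sufficient conditions for boundedness by comparing the kernel with the weight
norm. In the present model that comparison loses a factor that grows with the input dimension.
We know of no earlier complete proof of the phase diagram for general data.

\subsection{Our contribution: one limit and three open sets}

In suitable variables, gradient descent is one polynomial map that does not depend on $n$. The
width enters only through the starting point, which lies at distance about $n^{-1/2}$ from a
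fixed point. The labels are part of this small displacement. If the fixed point is unstable,
only the most unstable component of the displacement survives as $n\to\infty$, and that
component evolves exactly as the one-sample model with zero label.

\paragraph{Lazy phase: $\eta<2/\lambda_0$.}
The fixed point is stable, and training starts in an open set where the error contracts.

\paragraph{Catapult phase: $2/\lambda_0<\eta<4/\lambda_0$.}
The limit orbit makes one excursion and comes to rest. If no unstable direction is left, the
lazy phase argument finishes the proof. This already covers one-dimensional inputs with any
labels, with no partition of the state space and no Lyapunov function adapted to the labels.
Otherwise a sum-of-squares identity controls all later catapults together.

\paragraph{Divergent phase: $\eta>4/\lambda_0$.}
The limit orbit enters an open set where the cubic term of the update dominates forever.

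\section{Theoretical results}

The network and its loss on a training set $(x_\alpha,y_\alpha)\in\bR^d\times\bR$ are
\[
 f(x)=n^{-1/2}v^Tux,\qquad L=\frac1{2m}\sum_{\alpha=1}^m\bigl(f(x_\alpha)-y_\alpha\bigr)^2 .
\]
The entries of $u\in\bR^{n\times d}$ and $v\in\bR^n$ start as independent standard Gaussians
and are trained by gradient descent with learning rate $\eta>0$. The kernel is
\[
 \Theta_{\alpha\beta}=\frac1m\nabla f(x_\alpha)\cdot\nabla f(x_\beta)
 =\frac1{nm}\,x_\alpha^T\bigl(|v|^2I+u^Tu\bigr)x_\beta ,
\]
and $\lambda_t$ is its top eigenvalue at step $t$. Let $L_*$ be the minimum of $L$. Let
$\sigma=\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of
$\Sigma=\frac1m\sum_\alpha x_\alpha x_\alpha^T$, with $\sigma_2=0$ if $d=1$, and assume
$\sigma>0$. By the law of large numbers, $\lambda_0\to\bar\lambda:=2\sigma$ in probability. A
random quantity is $O_P(a_n)$ if its ratio to $a_n$ is bounded in probability.

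\begin{theorem}
Fix the training set and $\eta$. The following hold with probability tending to one as
$n\to\infty$.
\begin{enumerate}
\item[(i)] If $\eta<2/\bar\lambda$, then $L_t-L_*$ decreases geometrically at a rate
independent of $n$, the weights converge to a global minimum, and
$\sup_t\|\Theta_t-\Theta_0\|=O_P(1/n)$.
\item[(ii)] If $2/\bar\lambda<\eta<4/\bar\lambda$, then the loss exceeds a fixed positive
multiple of $n$ at a step $T_n+O_P(1)$, where
\[
 T_n=\Bigl\lfloor\frac{\log n}{2\log(\eta\bar\lambda-1)}\Bigr\rfloor ,
\]
and the weights converge to a global minimum with $\lambda_\infty\le2/\eta$. If moreover
\begin{equation}\label{eq:gap}
 \sigma_2\,(\eta+1/\sigma)\le2,
\end{equation}
then $\lambda_\infty<2/\eta$, and $L_t-L_*$ stays below any fixed tolerance after
$O_P(\log n)$ steps.
\item[(iii)] If $\eta>4/\bar\lambda$, then $L_t\to\infty$ and $\lambda_t\to\infty$ as
$t\to\infty$.
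\end{enumerate}
\end{theorem}

Condition \eqref{eq:gap} holds whenever only one eigenvalue of the limiting initial kernel
exceeds $2/\eta$. It holds throughout the catapult phase if $\sigma_2\le2\sigma/3$.

Below, a prime denotes the value of a quantity after one step.

\subsection{Warmup: one sample}

Take $d=m=1$, $x=1$ and $y=0$, and multiply the weights by $\sqrt{\eta/n}$. In these units put
$r=u\cdot v=\eta f/\sqrt n$ and $\kappa=|u|^2+|v|^2=\eta\lambda$. The update is $u'=u-rv$,
$v'=v-ru$. Hence $u'\pm v'=(1\mp r)(u\pm v)$, and taking squared norms gives
\begin{equation}\label{eq:pm}
 \kappa'\pm2r'=(1\mp r)^2(\kappa\pm2r).
\end{equation}
Equivalently,
\begin{equation}\label{eq:warm}
 r'=(1-\kappa+r^2)\,r,\qquad 4-\kappa'=(1+r^2)(4-\kappa).
\end{equation}
This is the recursion of \citet{lewkowycz}, with the second equation written as a product.

\begin{lemma}\label{lem:warm}
Consider an orbit of \eqref{eq:warm} with $\kappa_0>2|r_0|$ and $r_t\notin\{0,\pm1\}$ for all
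$t$. If $\kappa_0<4$, then $r_t\to0$ and $\kappa_t$ decreases to a limit in $(0,2)$. If
$\kappa_0>4$, then $\kappa_t$ increases to infinity.
\end{lemma}

\begin{proof}
We have $4-\kappa_t=(4-\kappa_0)\prod_{j<t}(1+r_j^2)$, so $\kappa_t$ is monotone. It is
positive by \eqref{eq:pm}. Suppose its limit $\kappa_\infty$ is finite. Then
$\sum r_t^2<\infty$.

If $\kappa_\infty\ge2$, then $\kappa_t-2\ge r_t^2$ for large $t$. This is clear when
$\kappa_\infty>2$, and when $\kappa_\infty=2$ it follows from
$\kappa_t-2\ge\kappa_t-\kappa_{t+1}=(4-\kappa_t)r_t^2$. But then $|r_{t+1}|\ge|r_t|>0$ for
large $t$, contradicting $r_t\to0$. So a finite limit is less than $2$, and $\kappa_0>4$
forces $\kappa_t\to\infty$. Finally, \eqref{eq:pm} shows that a finite limit satisfies
$\kappa_\infty^2=(\kappa_0^2-4r_0^2)\prod_t(1-r_t^2)^2>0$.
\end{proof}

\subsection{Full model}

The part of $u$ that acts orthogonally to the inputs never moves, and it affects neither $L$
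nor $\Theta$. We may therefore assume that $\Sigma$ is invertible. With $w=n^{-1/2}u^Tv$ and
$w_*$ the least squares solution, $L=L_*+\frac12(w-w_*)^T\Sigma(w-w_*)$. Put
\begin{gather*}
 a=\eta\sigma=\eta\bar\lambda/2,\qquad B=\sigma\Sigma^{-1}\succeq I,\qquad
 U=\sqrt{a/n}\;u,\qquad V=\sqrt{a/n}\;v,\\
 z=\eta\Sigma(w-w_*)/\sqrt n,\qquad b=aw_*/\sqrt n .
\end{gather*}
The three phases are $a<1$, $1<a<2$ and $a>2$. Gradient descent becomes
\begin{equation}\label{eq:gd}
 U'=U-Vz^T,\qquad V'=V-Uz .
\end{equation}
Write $A=U^TU$, $c=|V|^2$, $K=A+cI$ and $p=U^TV=Bz+b$. Multiplying out \eqref{eq:gd} gives
\begin{equation}\label{eq:F}
\begin{aligned}
 A'&=A-pz^T-zp^T+c\,zz^T, &\qquad c'&=c-2\,p\cdot z+z^TAz,\\
 Bz'&=\bigl(B-K+(p\cdot z)I\bigr)z, & b'&=b .
\end{aligned}
\end{equation}
We call $\psi=(A,c,z,b)$ the \emph{state} and write \eqref{eq:F} as $\psi'=F(\psi)$. The
polynomial map $F$ depends only on $B$. The state determines the loss and the kernel:
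\[
 \ell:=z^TBz=\frac{2\eta a}{n}(L-L_*),\qquad
 \Theta_{\alpha\beta}=\frac{x_\alpha^TKx_\beta}{ma},\qquad
 \eta\lambda=\lambda_{\max}(B^{-1}K).
\]
At initialization, the central limit theorem gives
\[
 \psi_0=\psi_*+O_P(n^{-1/2}),\qquad \psi_*=(aI,a,0,0)=F(\psi_*),
\]
and $\sqrt n\,z_0$ converges in law to a nondegenerate Gaussian vector.

\subsubsection{Lazy phase}

\begin{lemma}\label{lem:lazy}
Let $\bar\psi=(\bar A,\bar c,0,0)$, and suppose that the eigenvalues of $B^{-1}\bar K$ lie in
$(0,2)$. There is $\gamma<1$ such that every orbit starting close enough to $\bar\psi$ has
$\ell_{t+1}\le\gamma\ell_t$ and $\|K_t-K_0\|=O(|z_0|^2+|z_0||b|)$, uniformly in $t$.
\end{lemma}

\begin{proof}
The matrix $I-B^{-1}K+(p\cdot z)B^{-1}$ sends $z$ to $z'$ and is self-adjoint for the inner
product defined by $B$. On a small ball around $\bar\psi$, its norm for this inner product is
at most some $\sqrt\gamma<1$. While the orbit is in the ball, $z$ decays geometrically, and
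$A$ and $c$ move by $O(|z|^2+|z||b|)$ per step. Summing gives the stated bound, and shows that
an orbit starting close enough never leaves the ball.
\end{proof}

For $a<1$ the lemma applies to $\psi_*$, with $|z_0|$ and $|b|$ both $O_P(n^{-1/2})$. The
weights converge by \eqref{eq:gd}, since $\sum|z_t|<\infty$. This proves (i), which is the
regime of \citet{jacot}.

\subsubsection{The large width limit is a warmup orbit}

Now let $a>1$, and put $\mu=1-2a$ and $\rho=|\mu|>1$. The derivative $\Lambda=DF(\psi_*)$ acts
as the identity on $(A,c,b)$ and as $I-2aB^{-1}$ on $z$. It has eigenvalue $\mu$ on
$E=\{z:Bz=z\}$, the top eigenspace of $\Sigma$, and its other eigenvalues are smaller in
modulus. Thus $(\Lambda/\mu)^j$ tends to the orthogonal projection $\Pi$ onto $E$.

For a unit vector $e\in E$, consider the states
\[
 \psi_e(r,\kappa)=\bigl(aI+(\kappa/2-a)ee^T,\ \kappa/2,\ re,\ 0\bigr).
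\]
Substitution in \eqref{eq:F} gives $F(\psi_e(r,\kappa))=\psi_e(r',\kappa')$, with
$(r',\kappa')$ as in \eqref{eq:warm}. So the full model contains exact copies of the warmup
model. To show that training finds one of them, we use the classical parametrization of an
unstable manifold by rescaled iterates, which goes back to \citet{poincare}.

\begin{lemma}\label{lem:limit}
There are entire functions $r(s)=s+O(s^2)$ and $\kappa(s)=2a+O(s^2)$, real for real $s$, such
that $(r_k,\kappa_k)=(r(\mu^ks),\kappa(\mu^ks))$, $k\in\bZ$, is an orbit of \eqref{eq:warm}
for every $s$, and the following holds. Every sequence of widths tending to infinity has a
subsequence along which
\[
 \psi_{T_n+k}\longrightarrow\psi_e(r_k,\kappa_k)
\]
in law, jointly for any finite set of $k\in\bZ$, where $se$ is a nondegenerate Gaussian vector
in $E$.
\end{lemma}

\begin{proof}
Move the origin to $\psi_*$, allow complex coordinates, and put
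$\Phi_T(\xi)=F^T(\mu^{-T}\xi)$. On a ball of radius $h\le1$ about the origin, $F$ has
Lipschitz constant at most $\rho(1+Ch)$. Choose $\delta\in(0,\frac12)$ with
$\prod_{i\ge1}(1+2C\delta\rho^{-i})\le2$. By induction on $j\le T$, the map
$\xi\mapsto F^j(\mu^{-T}\xi)$ has Lipschitz constant at most
$\rho^{j-T}\prod_{i<j}(1+2C\delta\rho^{i-T})\le2\rho^{j-T}$ on $|\xi|\le\delta$, and hence
takes values of size at most $2\delta\rho^{j-T}$. In particular, every $\Phi_T$ is
$2$-Lipschitz on this ball.

For fixed $j$, Taylor expansion of $F^j$ gives, uniformly for $|\xi|\le\delta/2$,
\[
 \Phi_{T+j}(\xi)=\Phi_T\bigl((\Lambda/\mu)^j\xi+O_j(\rho^{-T})\bigr).
\]
Taking $j=1$ and $\xi\in E$ shows that $\Phi_{T+1}(\xi)-\Phi_T(\xi)=O(\rho^{-T})$, so $\Phi_T$
has a limit $\Phi$ on $E$. Letting first $T$ and then $j$ tend to infinity shows that
$\Phi_T(\xi)\to\Phi(\Pi\xi)$ uniformly for $|\xi|\le\delta/2$. The identity
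$\Phi_{T+j}(\xi)=F^j(\Phi_T(\mu^{-j}\xi))$ extends the convergence to all bounded sets, and
gives $\Phi(\mu\xi)=F(\Phi(\xi))$. As a locally uniform limit of polynomials, $\Phi$ is
entire, and $\Phi(\xi)=\xi+O(|\xi|^2)$ on $E$. Every $\Phi_T(se)$ is a state of the form
$\psi_e$, with parameters independent of $e$. Hence so is $\Phi(se)$, and this defines $r(s)$
and $\kappa(s)$.

Since $1/\rho<|\mu^{T_n}|/\sqrt n\le1$, the vector $\xi_n=\mu^{T_n}(\psi_0-\psi_*)$ is bounded
in probability. Therefore $\psi_{T_n+k}=\Phi_{T_n+k}(\mu^k\xi_n)$ differs from
$\Phi(\mu^k\Pi\xi_n)$ by a quantity tending to zero in probability. Along any subsequence on
which $\mu^{T_n}/\sqrt n$ converges, $\Pi\xi_n$ has a nondegenerate Gaussian limit.
\end{proof}

We call $(\psi_e(r_k,\kappa_k))_{k\in\bZ}$ a \emph{limit orbit}. Since $r$ is entire and
nonconstant, only countably many $s$ have $r_k\in\{0,\pm1\}$ for some $k$. Also
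$(r_k,\kappa_k)\to(0,2a)$ as $k\to-\infty$. So for almost every $s$, Lemma~\ref{lem:warm}
applies to the limit orbit started at a sufficiently negative $k$.

We return to finite width as follows. Let $\cU_1\subseteq\cU_2\subseteq\cdots$ be open sets of
states, possibly all equal. Suppose that for almost every $s$ and every $e$, the limit orbit
meets their union. Then
\begin{equation}\label{eq:hit}
 \lim_{j\to\infty}\ \liminf_{n\to\infty}\
 \Pr\bigl(\psi_t\in\cU_j\text{ for some }t\text{ with }|t-T_n|\le j\bigr)=1 .
\end{equation}
Indeed, these events increase with $j$. If \eqref{eq:hit} failed, there would be
$\varepsilon>0$ and one sequence of widths along which each of them eventually has probability
at most $1-\varepsilon$. By Lemma~\ref{lem:limit} and the portmanteau theorem, the limit orbit
would then miss every $\cU_j$ with probability at least $\varepsilon$.

\subsubsection{Catapult phase}

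Let $1<a<2$. Since $r(s)=s+O(s^2)$, there is $\delta>0$ such that every limit orbit with
$s\ne0$ has $r_k^2>\delta$ for some $k$. Applying \eqref{eq:hit} to $\{\ell>\delta\}$ gives a
loss of order $n$ at a step $T_n+O_P(1)$.

By Lemma~\ref{lem:warm}, almost every limit orbit tends to a rest point
\begin{equation}\label{eq:rest}
 \bar\psi=\bigl(aI+(\bar c-a)ee^T,\ \bar c,\ 0,\ 0\bigr),\qquad0<\bar c<1 .
\end{equation}
Suppose first that \eqref{eq:gap} holds. The eigenvalues of $B^{-1}\bar K$ are $2\bar c$ and
$(a+\bar c)\sigma_i/\sigma$ for $i\ge2$. All of them lie in $(0,2)$, so Lemma~\ref{lem:lazy}
applies at $\bar\psi$. Let $\cU_j$ be the interior of the set of states with $\ell\le1$ whose
forward orbits satisfy $\ell_{t+1}\le(1-1/j)\ell_t$ and $\eta\lambda_t\le2-1/j$ at all times.
Every rest point lies in some $\cU_j$. A run that enters $\cU_j$ converges with
$\lambda_\infty<2/\eta$, and $L_t-L_*$ stays below any fixed tolerance after $O(j\log n)$
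further steps. So \eqref{eq:hit} proves all of (ii) under \eqref{eq:gap}.

Without \eqref{eq:gap}, the rest point may be unstable, and more catapults may follow. The
first catapult has, however, brought $c$ below $1$, and this suffices.

\begin{lemma}\label{lem:trap}
Let $0\prec\bar A\prec2I$ and $0<\bar c<1$. Then $(\bar A,\bar c,0,0)$ has an open
neighborhood such that, once the state enters it, the weights converge to a global minimum.
\end{lemma}

The proof is in Section~\ref{sec:trap}. Applying \eqref{eq:hit} to the union of these
neighborhoods, which contains every rest point \eqref{eq:rest}, gives convergence. For large
$n$, convergence to a minimum with $\lambda>2/\eta$ has probability zero; this standard fact
is proved in Section~\ref{sec:sharp}. This completes (ii).

\subsubsection{Divergent phase}

Let $a>2$ and put $N=1+\tr A+c$. For a large constant $C$ depending on $B$, consider the open
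set
\[
 \cU=\{\,|z|^2>CN,\ |b|<1\,\}.
\]
For a run in $\cU$, equations \eqref{eq:F} and \eqref{eq:gd} give
\[
 \|B\|\,|z'|\ge\bigl(|z|^2-|z|-\|B\|-N\bigr)|z|\ge\tfrac12|z|^3,\qquad
 N'\le(1+|z|)^2N\le4|z|^2N .
\]
So each step multiplies $|z|^2/N$ by at least $|z|^2/(16\|B\|^2)\ge2$. The run stays in $\cU$
and the loss tends to infinity. So does the curvature, because
$\eta\lambda\ge\|K\|/\|B\|\ge2|p|/\|B\|$.

On a limit orbit, $|z|^2=r_k^2$ and $N=1+(d-1)a+\kappa_k$. Part (iii) therefore follows from
\eqref{eq:hit} and one more fact about the warmup model, proved in Section~\ref{sec:escape}.

\begin{lemma}\label{lem:escape}
If $a>2$, then $r_k^2/\kappa_k\to\infty$ as $k\to\infty$, for almost every $s$.
\end{lemma}

\section{Additional properties of the model}

\subsection{The first spike has a universal shape}

The functions $r(s)$ and $\kappa(s)$ depend only on $\eta\bar\lambda$. By
Lemma~\ref{lem:limit}, the rescaled loss $\ell_{T_n+k}$ converges along subsequences to
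$r(\mu^ks)^2$. The labels and the rest of the spectrum affect this curve only through the law
of the number $s$. For $k\to-\infty$ the curve is asymptotic to $s^2\mu^{2k}$, which is the
early exponential growth of the loss. In the catapult phase it tends to zero as $k\to+\infty$.

\subsection{The kernel freezes again after the catapult}

Assume \eqref{eq:gap} in the catapult phase, and wait until the run has entered one of the
contracting sets $\cU_j$ and the loss has returned to order one. Then $|z|$ and $|b|$ are
$O(n^{-1/2})$, and the sum in the proof of Lemma~\ref{lem:lazy} bounds all further motion of
the kernel by $O(j/n)$. This confirms, under \eqref{eq:gap}, the return to a constant kernel
predicted by \citet{lewkowycz}.

\section{Discussion}

\subsection{Why the reduction shortens the proof}

A direct analysis has to follow the kernel through the spike, where every term of \eqref{eq:F}
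matters. In the limit, this part of training is a bounded number of steps of a fixed polynomial
map. Continuity therefore replaces the error estimates, and Lemma~\ref{lem:warm} supplies the
outcome. The supplement is needed only for the two things that happen beyond this window: later
catapults, and divergence for all time at a fixed width.

\subsection{Open questions}

In one respect the theorem is weaker than the claim of \citet{lewkowycz}, who state a
convergence time of order $\log n$ with no spectral condition. When \eqref{eq:gap} fails, we
prove the spike at logarithmic time, convergence, and $\lambda_\infty\le2/\eta$, but not this
bound on the convergence time. The obstacle is that a rest point could have an eigenvalue of
$B^{-1}\bar K$ exactly equal to $2$. We expect that to have probability zero in the limit, and
leave it open.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
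\section*{Supplementary materials}
\section{Theoretical details}

\subsection{Later catapults: proof of Lemma~\ref{lem:trap}}\label{sec:trap}

Restart time when the state enters the neighborhood. Let $G$ be the Gram matrix of the columns
of $[U\ V]$. Fix $\varepsilon>0$ and a neighborhood on which $A_0\preceq(2-\varepsilon)I$,
$c_0\le1-\varepsilon$ and $\det G_0\ge\varepsilon$. Implied constants below depend only on
$\varepsilon$ and $B$, and we shrink the neighborhood until $|z_0|$ and $|b|$ are small in
terms of them. Put
\[
 R=B-I\succeq0,\qquad X_t=\sum_{j<t}z_jz_j^T,\qquad Y_t=\sum_{j<t}(2-c_j)z_jz_j^T .
\]
We prove by induction that
\begin{equation}\label{eq:ind}
 c_t+\varepsilon\tr X_t\le1,\qquad \ell_t\le0.99 .
\end{equation}
Both hold at $t=0$. Assume them for $t\le T$, and note that $|z_t|^2\le\ell_t$.

\paragraph{The labels have a small total effect.}
The imbalance $\tr A-c$, which gradient flow conserves \citep{du}, changes in one step by
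$z^T(cI-A)z\le|z|^2$. So $G_t=O(1)$ for $t\le T$, and hence also for $t=T+1$. By
\eqref{eq:gd}, $\det G'=(1-|z|^2)^2\det G$, so \eqref{eq:ind} bounds $\det G_t$ below. Thus
$1/c_t$ and $K_t^{-1}$ are $O(1)$ for $t\le T+1$. Put $g_t=K_t^{-1}Bz_t$. Since $z'$ and
$K'-K$ are $O(|z|)$, equation \eqref{eq:F} gives
\begin{equation}\label{eq:tel}
 z_t=g_t-g_{t+1}+O(|z_t|^2)\qquad(t\le T).
\end{equation}
Therefore $\sum_{j<t}z_j=O(1)$ for $t\le T+1$.

\paragraph{A sum of squares bounds $c$.}
Substitute $p=z+Rz+b$ in the update of $A$ and sum. For $t\le T+1$,
\begin{equation}\label{eq:A}
 A_t=A_0-Y_t-RX_t-X_tR+O(|b|).
\end{equation}
Insert this in the update of $c$, use
$\tr(RX_{t+1}^2)-\tr(RX_t^2)=2z_t^TRX_tz_t+|z_t|^2z_t^TRz_t$, and sum again:
\begin{equation}\label{eq:c}
\begin{aligned}
 c_t&=c_0-\tr(RX_t^2)-q_t+O(|b|),\\
 q_t&=\sum_{j<t}\Bigl[z_j^T(2I-A_0+Y_j)z_j+(2-|z_j|^2)\,z_j^TRz_j\Bigr].
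\end{aligned}
\end{equation}
Here $\tr(RX_t^2)\ge0$ and $q_t\ge\varepsilon\tr X_t$. This gives the first inequality of
\eqref{eq:ind} at $T+1$.

\paragraph{The kernel is reduced along the error.}
Put $M=2I+B-K$. For a unit vector $e\in\bR^d$, equations \eqref{eq:A} and \eqref{eq:c} give
\[
 e^TM_te=\bigl\|R^{1/2}(X_t+ee^T)\bigr\|_{\rm F}^2
 +\bigl[1-c_0+q_t+e^T(2I-A_0+Y_t)e\bigr]+O(|b|).
\]
The bracket is at least $2\varepsilon$, so $M_t\succeq\varepsilon I$. In one step the bracket
grows by at least $z^TRz+(e\cdot z)^2$, while the matrix inside the Frobenius norm changes by
a matrix of squared norm $|z|^2z^TRz\le z^TRz$. Use
$\|P+Q\|_{\rm F}^2\ge\frac12\|P\|_{\rm F}^2-\|Q\|_{\rm F}^2$, and absorb the errors in half of
the bracket. This yields
\[
 M'\succeq\tfrac12M+zz^T .
\]
Since $Bz'=Mz-(2-p\cdot z)z$, the Cauchy--Schwarz inequality now gives
\[
 (e^TBz')^2\le e^TM'e\,\bigl[2z^TMz+(2-p\cdot z)^2\bigr].
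\]
From $G\succeq0$ we have $A\succeq pp^T/c$. So, up to $O(|b|)$, we have $p\cdot z=\ell$ and
\[
 z^TMz\le3\ell-c\ell-\ell^2/c\le3\ell-2\ell^{3/2}\le3\ell-2\ell^2 .
\]
The factor $2z^TMz+(2-p\cdot z)^2$ is thus at most
$4+2\ell-3\ell^2+O(|b|)\le13/3+O(|b|)\le9/2$. We conclude that
\begin{equation}\label{eq:M}
 M_t\succeq\tfrac29(Bz_t)(Bz_t)^T
\end{equation}
for $1\le t\le T+1$. This also holds at $t=0$, because $z_0$ is small.

\paragraph{The next loss is below $0.99$.}
Work at step $T$. We may assume $\ell'>0$, and then $\ell>0$. Put
\[
 z_\pm=\tfrac12\bigl(z\pm\sqrt{\ell/\ell'}\,z'\bigr),\qquad\beta=z_+^TBz_+ .
\]
Then $z_+^TBz_-=0$, so $z_+^TBz=\beta$ and $z_-^TBz=z_-^TBz_-=\ell-\beta$. The symmetric
matrix $H=B-K+(p\cdot z)I=M-(2-p\cdot z)I$ satisfies $Hz=Bz'$, and hence
\[
 \sqrt{\ell\ell'}=(z_+-z_-)^TH(z_++z_-)=z_+^THz_+-z_-^THz_- .
\]
For the first term use $A\succeq pp^T/c$ and $\ell-c\le\ell(1-c)$. For the second use
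\eqref{eq:M}. Up to errors $O(|b|\ell)$,
\begin{align*}
 z_+^THz_+&\le\beta+\ell(1-c)\beta-\beta^2/c\le(1+\ell)\beta-2\sqrt\ell\,\beta^{3/2},\\
 -z_-^THz_-&\le(2-\ell)(\ell-\beta)-\tfrac29(\ell-\beta)^2 .
\end{align*}
With $\nu=\frac{22}9\ell-1$, the sum is at most
$\frac12\ell(3-\nu)+\nu\beta-2\sqrt\ell\,\beta^{3/2}$. The maximum of the last two terms over
$\beta\ge0$ is $\max(\nu,0)^3/(27\ell)$. This is at most $\ell\nu^2/18$, because
$\nu\le(\frac{11}9\ell)^2\le\frac32\ell^2$. Therefore
\[
 \ell'\le\tfrac9{88}(1+\nu)\bigl(3-\nu+\nu^2/9\bigr)^2+O(|b|),\qquad-1\le\nu\le13/9 .
\]
The derivative of this polynomial has the sign of $5\nu^2-23\nu+9$. Its maximum on the
interval is thus attained in $(0.431,0.432)$, and is at most
$\frac9{88}\cdot1.432\cdot2.59^2<0.983$. This closes the induction.

\paragraph{Convergence.}
By \eqref{eq:ind}, $\sum_t|z_t|^2\le1/\varepsilon$, so $z_t$ and $g_t$ tend to zero. By
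\eqref{eq:gd} and \eqref{eq:tel}, the increments of $U_t-V_tg_t^T$ and of $V_t-U_tg_t$ are
$O(|z_t|^2)$. Hence $U_t$ and $V_t$ converge. The limit has $z=0$, so it is a global
minimum. \qed

\subsection{Sharp minima are almost never reached}\label{sec:sharp}

We follow the scheme of \citet{lee} and \citet{panageas}, writing out the usual cone argument
in place of the stable manifold theorem.

At a global minimum, the Hessian of $L$ has the same nonzero eigenvalues as $\Theta$. If
$\lambda>2/\eta$ there, the Jacobian of the gradient descent map is symmetric and has an
eigenvalue below $-1$. Split weight space into the span $E_1$ of the eigenvectors whose
eigenvalues have modulus greater than $1$, say at least $1+3\varepsilon$, and its orthogonal
complement $E_2$. Take a ball around the minimum on which the map differs from its
linearization by an $\varepsilon$-Lipschitz function.

Suppose two points of the ball differ by $\Delta_1+\Delta_2$, with $\Delta_i\in E_i$ and
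$|\Delta_1|>|\Delta_2|$. Their images satisfy
\[
 |\Delta_1'|\ge(1+3\varepsilon-\sqrt2\,\varepsilon)|\Delta_1|
 >(1+\sqrt2\,\varepsilon)|\Delta_1|\ge|\Delta_2'| .
\]
The separation grows geometrically, so the two orbits cannot both stay in the ball. The Borel
set of points whose orbits stay in the ball therefore meets each translate of $E_1$ at most
once, and is null by Fubini's theorem.

Countably many such open balls cover the minima with $\lambda>2/\eta$, and a run converging to
one of these minima eventually stays in one of the balls. It remains to check that preimages of
null sets are null. The gradient descent map is polynomial, and by \eqref{eq:gd} its Jacobian
determinant at $U=V=0$ is $(1-|B^{-1}b|^2)^n$, which is nonzero for large $n$. So the map is a
local diffeomorphism outside a null set, as required. \qed

\subsection{Escape in the warmup model: proof of Lemma~\ref{lem:escape}}\label{sec:escape}

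Replacing $s$ by $\mu s$ only shifts $k$, so it suffices to treat $s$ in a small closed
interval $\mathcal I$ around $0$. There, define scalars $u,v$ by
$u\pm v=\sqrt{\kappa(s)\pm2r(s)}$, and evolve them by $u'=u-rv$, $v'=v-ru$ with $r=uv$. After
$k$ steps, $uv=r_k$ and $u^2+v^2=\kappa_k>4$.

We use an indefinite quadratic form that increases along orbits, a standard device in
hyperbolic dynamics \citep{lewowicz}. With dots denoting $d/ds$, put
\[
 \tau=\sqrt{\kappa-4},\qquad S=\dot u^2+\dot v^2-\dot\tau^2,\qquad J=u\dot v-v\dot u .
\]
Since $u\dot u+v\dot v=\tau\dot\tau$, we have $J^2=\kappa S+4\dot\tau^2\ge\kappa S$.
Differentiating the updates, including $\tau'=\tau\sqrt{1+r^2}$, gives
\begin{align*}
 (\dot u')^2+(\dot v')^2&=(1+r^2)(\dot u^2+\dot v^2)-4r\dot u\dot v+(\kappa-2)\dot r^2
   +2r\dot r\tau\dot\tau,\\
 (\dot\tau')^2&=(1+r^2)\dot\tau^2+\frac{\tau^2r^2}{1+r^2}\,\dot r^2+2r\dot r\tau\dot\tau .
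\end{align*}
Subtract, and use $-4r\dot u\dot v=J^2-\dot r^2$:
\[
 S'=(1+r^2)S+J^2+\Bigl(1+\frac{\tau^2}{1+r^2}\Bigr)\dot r^2\ \ge\ (1+r^2+\kappa)S .
\]
At $s=0$ and $k=0$ we have $\dot\tau=0$ and $\dot v\ne0$, so $S_0>0$ on $\mathcal I$ if the
interval is small. Since $\kappa'\le(1+r^2)\kappa$, the ratio $S_k/\kappa_k$ is positive and
nondecreasing. For almost every $s$, Lemma~\ref{lem:warm} gives $\kappa_k\to\infty$, and so
$S_k$ grows faster than any exponential.

Let $\varphi_k(s)$ be a continuous argument of $\omega=u+iv$ at step $k$. Then
$\dot\varphi_k^2=J_k^2/\kappa_k^2\ge S_k/\kappa_k>0$, so $\varphi_k$ is monotone on
$\mathcal I$. The update can be written as $\omega'=(\bar\omega^3-\tau^2\omega)/4$, and
$|\tau^2\omega|<|\omega|^3$. So, up to an additive constant, $\varphi_{k+1}$ is within $\pi/2$
of $-3\varphi_k$, and the range of $\varphi_k$ has length $O(3^k)$. Changing variables,
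\[
 \int_{\mathcal I}\frac{|\dot\varphi_k|}{|\sin2\varphi_k|^{1/2}}\,ds=O(3^k).
\]
These integrals are summable with weights $4^{-k}$, so for almost every $s$ the integrand is
$O(4^k)$. Since $2r_k=\kappa_k\sin2\varphi_k$, its square is at least $S_k/(2|r_k|)$. Thus
$|r_k|\ge\delta\,16^{-k}S_k$ for some $\delta=\delta(s)>0$, and
\[
 \frac{r_k^2}{\kappa_k}\ \ge\ \delta^2\,256^{-k}S_k\cdot\frac{S_0}{\kappa_0}
 \ \longrightarrow\ \infty .
\]
This proves the lemma. \qed

\end{document}
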